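# FedBiP: A Fourth-Root Law for the Round Complexity of Federated Bilevel Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated bilevel optimization, each client may have its own convex lower-level problem with inequality constraints. The FedBiC algorithm gives two guarantees in this setting. The first is stationarity for a fixed penalty, with constants that grow with the number of clients $N$ and deteriorate with the participation rate $p$. The second adds lower-level accuracy, but needs full participation and a boundedness hypothesis on the iterates. We prove one bound that improves both, for every $p$ and with no hypothesis on the iterates. Our method, FedBiP, reaches block-scaled stationarity $\epsilon$ and lower-level error $\delta\le N^{-3/2}$ at every client in
$$\tilde O\Big(\big(N^{1/4}+p^{-1}N^{-1/4}\big)\,\epsilon^{-2}\delta^{-3/2}\Big)$$
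rounds. This is optimal up to logarithms among zero-respecting algorithms, even if they have unlimited local computation and choose the penalty and proximal parameters freely. For constant $p$ and every $N\ge2$, the optimal complexity is $\tilde\Theta(\epsilon^{-2}\min\{N^{1/4}\delta^{-3/2},\delta^{-2}\})$. For a fixed penalty it is $\tilde\Theta(1/(p\epsilon^2))$.

## 1 Introduction

Bilevel optimization (BLO) chooses an upper-level (UL) variable while anticipating the solution of a lower-level (LL) problem. In personalized federated learning the UL variable is shared, and each client solves a private LL problem. Fairness, budget and safety requirements enter as client-specific LL constraints. The scarce resource is communication, and only a fraction $p$ of the clients is available in a round.

Anonymous (2026) introduced FedBiC for this setting. It penalizes the regularized gap function of Yao et al. (2025) and has two guarantees after $K$ rounds.

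- **Fixed penalty (their Theorem 4.5).** Above a participation threshold, a block-scaled gradient mapping is $O(1/\sqrt{pK})$.
- **Increasing penalty (their Theorem 4.7).** With $p=1$, the stationarity residual is $O(K^{-(1-2\rho)/2})$. If the penalized objective stays bounded along the iterates, the gap is $O(K^{-\rho})$.

However, these results do not identify the cost of federation. The proof of the first gives $O(N/(p\alpha\epsilon^2))$ rounds, and small $p$ forces a step size $\alpha=O(p)$; see their Remark D.15 and the proof of their Theorem D.21. The second does not cover client sampling. Since the gap controls only the square of the LL error, it also needs $O(\epsilon^{-2}\delta^{-4})$ rounds to certify LL error $\delta$.

### 1.1 Our Approach: FedBiP

The block-scaled measure adds up the squared residuals of all clients. A typical client must therefore be $\sqrt N$ times more accurate than the server, which ordinarily costs a factor $N$.

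Our main observation is that LL convexity makes most of this cost avoidable. With large proximal parameters, the gap function is nearly convex in the private variables. Its remaining negative curvature can be offset by a heavy proximal weight on the shared variable and a light weight on the private ones. This reduces the factor $N$ in the number of proximal steps to $\sqrt N$. The heavy weight also improves the conditioning of the server's subproblem, which saves a further $N^{1/4}$. Variance reduction then makes participation rates $p\ge N^{-1/2}$ free in the leading term.

We also construct instances on which the resulting powers of $N$, $p$, $\epsilon$ and $\delta$ are necessary.

### 1.2 Related Works

Federated BLO with unconstrained, strongly convex LL problems was studied by Tarzanagh et al. (2022). For centralized problems with a convex LL, Lu and Mei (2024) apply proximal steps to a penalized minimax problem. Shen et al. (2026) use the Lagrangian duality gap to handle constraints in $\tilde O(\epsilon^{-4})$ gradient calls. We borrow their proximal framework, their accurate LL initialization, and their use of weak regularization in the maximizing variable. Their lifted KKT criterion differs from the residual used here, and we do not claim to improve their bound for that criterion.

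Alcantara et al. (2026) obtain $\tilde O(\epsilon^{-3})$ for a fixed relaxation of a Moreau gap under a constraint qualification. Bai et al. (2026) study limits of gap penalties and use a feasibility correction related to our reset step. None of these centralized works gives round lower bounds or treats client sampling.

Our subproblem solver combines Katyusha (Allen-Zhu, 2017) with Catalyst (Lin et al., 2015), in the spirit of Lan and Yang (2019). Alternating personal and shared updates appear in Pillutla et al. (2022). The lower bounds build on zero-chains (Carmon et al., 2020), chains split between machines (Arjevani and Shamir, 2015; Sun and Hong, 2019), and ill-conditioned LL problems (Ji and Liang, 2023). Chains that tolerate inexact dual variables appear in Pan et al. (2026) and Zhang et al. (2026).

**Table 1: Bounds for stationarity $\epsilon$ and LL error $\delta$.**

| Method | Regime | Hypothesis on iterates | Rounds |
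|---|---|---|---|
| FedBiC | Fixed penalty, $\alpha=O(p)$ | None | $O(N/(p\alpha\epsilon^2))$ |
| **FedBiP** | Fixed penalty and $\alpha$, any $p$ | None | $\tilde\Theta(1/(p\epsilon^2))$ |
| FedBiC | $p=1$ | Bounded objective | $O(\epsilon^{-2}\delta^{-4})$ |
| **FedBiP** | Constant $p$, any $N\ge2$ | None | $\tilde\Theta(\epsilon^{-2}\min\{N^{1/4}\delta^{-3/2},\delta^{-2}\})$ |
| **FedBiP** | Any $p$, $\delta\le N^{-3/2}$ | None | $\tilde\Theta((N^{1/4}+p^{-1}N^{-1/4})\epsilon^{-2}\delta^{-3/2})$ |

Section 5 gives the accuracy ranges for the lower bounds.

## 2 Problem Formulation

We consider
$$\min_{x\in X,\ y_1,\dots,y_N}\ \frac1N\sum_{i=1}^NF_i(x,y_i)\quad\text{s.t.}\quad y_i\in\arg\min_{y\in Y}\{f_i(x,y):g_i(x,y)\le0\},\tag{1}$$
where $X\subset\mathbb R^d$ and $g_i$ has $m_i$ components. The assumptions on the data are those of FedBiC.

**Assumption 2.1.** The sets $X$ and $Y$ are compact and convex. The functions $f_i(x,\cdot)$ and the components of $g_i(x,\cdot)$ are convex. Slater's condition holds uniformly in $x$. The derivatives of $F_i,f_i,g_i$ are Lipschitz on $X\times Y$.

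Let $L\ge1$ bound these Lipschitz constants and the norms of $\nabla f_i$ and $\nabla g_i$. Put $\Delta_F=\max_i(\max F_i-\min F_i)$. All LL multipliers lie in a box $Z_i=[0,r]^{m_i}$ (Anonymous, 2026, Lemma C.4). Let $r_2$ bound the Euclidean norm on these boxes.

With $f_i^*(x)$ the LL optimal value, the *LL error* is
$$\operatorname{err}_i(x,y)=\max\{f_i(x,y)-f_i^*(x),\ \|[g_i(x,y)]_+\|\}.$$

In each round, $pN$ clients are sampled uniformly without replacement, independently of the past. The other clients keep their states. In FedBiP, a sampled client receives and sends one vector in $\mathbb R^d$ and $O(1)$ scalars.

A *sweep* is a sequence of rounds that ends once every client has been sampled. By a union bound, it lasts more than $\lceil p^{-1}\log(N/\beta)\rceil$ rounds with probability at most $\beta$.

## 3 FedBiP Algorithm

### 3.1 Preliminaries: The Gap Function in a Weighted Norm

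Write $\mathcal L_i(x,y,z)=f_i(x,y)+z^\top g_i(x,y)$, $u=(y,z)\in U_i:=Y\times Z_i$, and $v=(\theta,\lambda)$. For $\gamma=(\gamma_1,\gamma_2)>0$, let $q_\gamma(a,b)=\|a\|^2/(2\gamma_1)+\|b\|^2/(2\gamma_2)$. The regularized gap is
$$G_{\gamma,i}(x,u)=\max_{v\in Y\times\mathbb R_+^{m_i}}\{\mathcal L_i(x,y,\lambda)-\mathcal L_i(x,\theta,z)-q_\gamma(v-u)\}.\tag{2}$$
It is nonnegative. Its gradient is the gradient of the maximand at the unique maximizer (Yao et al., 2025, Lemmas 2.1 and 2.2).

Fix $\gamma$, a penalty $c\ge1$, and a scale $s\in[1,c]$. For $w=(x,u_1,\dots,u_N)$, define
$$\psi_i=F_i+cG_{s\gamma,i},\qquad \psi(w)=\frac1N\sum_i\psi_i(x,u_i).$$
The choice $s=1$ gives the objective of FedBiC. We use the constants
$$\Delta=2\Delta_F+5,\qquad B=r_2+1+\sqrt{2\gamma_2\Delta},\qquad \mu=\frac{c}{s\max\{\gamma_1,\gamma_2\}},$$
$$\ell=c\Big((2B+7)L+\frac2{\min\{\gamma_1,\gamma_2\}}\Big),\qquad \bar L=13\ell s+\frac{\ell^2}\mu .$$
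Thus $\ell=\Theta(c)$ and $cs\le\bar L=O(cs)$.

Let $\bar G_i$ be $G_{s\gamma,i}$ with the extra restriction $\|\lambda\|\le B$ in (2), and define $\bar\psi_i,\bar\psi$ accordingly. The algorithm runs on $\bar\psi$. The restriction will be inactive at its output.

For a weight $\nu\ge1$, put
$$\|(x,u)\|_\nu^2=\nu\|x\|^2+\frac{\|u\|^2}\nu,\qquad \|w\|_\nu^2=\frac1N\sum_i\|(x,u_i)\|_\nu^2 .$$
Lemma A.1 shows that $\bar\psi+\ell\|\cdot\|_\nu^2$ is convex for every $\nu\in[1,s]$, with the same $\ell$.

### 3.2 The Algorithm

The weight $\nu$ specifies how much more accurate the clients must be than the server.

**Algorithm 1 (FedBiP).** Start from any $w\in X\times\prod_iU_i$ and repeat the following.

1. **Reset.** In one sweep, each client evaluates $c\bar G_i(x,u_i)$ to within $1$. If the estimate exceeds $\Delta_F+3$, the client replaces $u_i$ by a point with $c\bar G_i\le1$.

2. **If $\nu\le s$, take a weighted proximal step.**
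   - Compute an approximate minimizer $w^+$ of $P=\bar\psi+2\ell\|\cdot-w\|_\nu^2$ by Lemma B.3, with tolerance $\zeta=\epsilon/(8\nu)$.
   - If $\|w^+-w\|_\nu\le\epsilon/(8\ell\sqrt\nu)$, return $w^+$. Otherwise set $w\leftarrow w^+$.

3. **If $\nu>s$, alternate.** Use one sweep, with gradients accurate to $\epsilon/(20\nu)$.
   - Each client takes projected gradient steps of size $1/\bar L$ on $\bar\psi_i(x,\cdot)$, up to and including the first step of length at most $\epsilon/(5\nu\bar L)$. It then sends $\nabla_x\bar\psi_i$.
   - The server computes a projected gradient step $x^+$ of size $1/\bar L$.
   - If $\|x^+-x\|\le\epsilon/(4\bar L)$, return the current $w$. Otherwise set $x\leftarrow x^+$.

The method is Hessian-free and keeps all LL variables on the clients. Unlike FedBiC, it is not single-loop.

## 4 Convergence Analysis

Define the local and shared residuals
$$r_i=\operatorname{dist}\big(0,\nabla_u\psi_i(x,u_i)+\mathcal N_{U_i}(u_i)\big),\qquad r_x^t=\frac1t\big\|x-\operatorname{Proj}_X(x-t\nabla_x\psi(w))\big\|.$$
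The quantity $r_x^t$ is nonincreasing in $t$. Its limit at zero is $r_x^0=\operatorname{dist}(0,\nabla_x\psi+\mathcal N_X(x))$. Our stationarity measure is
$$\mathcal R_\nu^t(w)=\Big((r_x^t)^2+\frac{\nu^2}N\sum_ir_i^2\Big)^{1/2}.$$

It dominates both measures used for FedBiC. Their Theorem 4.7 uses $R=((r_x^0)^2+N^{-2}\sum_ir_i^2)^{1/2}$. Their Theorem 4.5 uses $\mathcal G_\alpha$, where $c\,\mathcal G_\alpha$ concatenates the gradient mappings of $\psi$ in $x$ and of each $\psi_i$ in $u_i$, all with step $\alpha/c$. Hence
$$R\le\mathcal R_\nu^0,\qquad c\|\mathcal G_\alpha\|\le\mathcal R_{\sqrt N}^{\alpha/c}.\tag{3}$$
We call $\nu=\sqrt N$ the *block-scaled* case.

The notation $\tilde O$ hides a constant depending on $L,\Delta_F,r_2,\gamma$. It also hides a fixed power of the logarithms of $N,c,\nu$, the inverse tolerances, the inverse failure probability, and the diameters of $X,Y$. Set
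$$\chi=1+\frac1{p\sqrt N}.$$

**Theorem 4.1 (Any penalty and participation rate).** *Under Assumption 2.1, let $1\le s\le c$, $\nu\ge1$, $\epsilon,\beta\in(0,1]$ and $\omega=\min\{\nu,s\}$. With probability at least $1-\beta$, FedBiP stops within*
$$\tilde O\Big(\frac c{\epsilon^2}\Big(\frac\omega p+\chi\sqrt{s\omega}\Big)\Big)$$
*rounds, at a point satisfying*
$$\mathcal R_\nu^t(w)\le\epsilon,\qquad \max_iG_{s\gamma,i}(x,u_i)\le\Delta/c.$$
*Here $t=0$ if $\nu\le s$, and $t=1/\bar L$ otherwise.*

The proof is in Appendix B. We first apply the theorem to the unchanged objective of FedBiC.

**Corollary 4.2 (Fixed proximal parameters).** *Let $s=1$. For every $p$, the following hold with high probability.*

1. *For fixed $c$ and any $\alpha\in(0,1]$, one obtains $\|\mathcal G_\alpha\|\le\epsilon$ in $\tilde O(1/(p\alpha\epsilon^2))$ rounds.*
2. *For $c=K^\rho$ with $\rho\in(0,1)$ and $K$ large, $K$ rounds give one point with $R=\tilde O(p^{-1/2}K^{-(1-\rho)/2})$ and $\max_iG_{\gamma,i}=O(K^{-\rho})$.*

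*Proof.* Use (3). For part 2, take $\nu=1$. For part 1, take $\nu=\sqrt N$ and replace $\bar L$ by $\max\{\bar L,c/\alpha\}$ in Step 3. The analysis of that step allows any larger $\bar L$ and gives $O(\bar L/\epsilon^2)$ iterations. ∎

Part 1 removes the factor $N$ and the restriction $\alpha=O(p)$. Part 2 improves the exponent, and removes both full participation and the boundedness hypothesis.

To compare methods that use different parameters, we state LL accuracy in terms of problem (1).

**Definition 4.3.** A point $w$ is an *$(\epsilon,\delta)$-solution* if $\max_i\operatorname{err}_i(x,y_i)\le\delta$ and $\mathcal R_\nu^{\delta^2}(w)\le\epsilon$ for some positive penalty and proximal parameters.

**Corollary 4.4 (Prescribed LL accuracy).** *Let $\delta\in(0,1]$ and $\omega=\min\{\nu,1/\delta\}$. With high probability, FedBiP finds an $(\epsilon,\delta)$-solution in*
$$\tilde O\Big(\frac1{\epsilon^2}\Big(\frac{\omega}{p\delta}+\frac{\chi\sqrt\omega}{\delta^{3/2}}\Big)\Big)\tag{4}$$
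*rounds. The constant also depends on $\operatorname{diam}Y$.*

*Proof.* Take $s=c=(\Delta+C_Y)/\delta$, with $C_Y$ from Lemma A.2. Part (b) of that lemma with $a=1$ gives $\operatorname{err}_i\le\delta$. Also $1/\bar L\le\delta^2$. ∎

**Remark 4.5 (Local work).** For $\nu\le s$, each contact costs $\tilde O(s)$ local oracle calls, apart from resets. There are $O(N)$ resets in total, each costing $O(c)$ calls. For fixed $N$ and $\nu$, the total is $\tilde O(\epsilon^{-2}\delta^{-5/2})$, which is also below the bound for FedBiC.

**Remark 4.6 (Relation to the original problem).** Taking $s=c$ preserves the meaning of stationarity. Near a point satisfying the regularity conditions used for FedBiC, the hypergradient residual of (1) is $O(\epsilon+\delta)$. Appendix D proves this.

## 5 Lower Bounds

A *zero-respecting* algorithm maintains a set of known shared coordinates and, for each client, a set of known coordinates of $y_i$. These sets start empty. A sampled client may make arbitrarily many first-order queries at points supported on the coordinates it knows. It learns the coordinates in the supports of the returned gradients. Known shared coordinates are pooled after each round, and the output $x$ must be supported on them.

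There is no restriction on message length, randomization, or the output variables $u_i$. When started at the origin, both FedBiC and FedBiP are zero-respecting on the instances below.

**Theorem 5.1 (Fixed penalty).** *Let $N\ge2$ and $N\epsilon^2\le1$. There is an instance with $L,\Delta_F,r_2=O(1)$ such that, for any $c,\gamma$ and $\alpha\le c$, a zero-respecting algorithm needs $\Omega(1/(p\epsilon^2))$ rounds to achieve $c\|\mathcal G_\alpha\|\le\epsilon$ with probability $1/2$.*

**Theorem 5.2 (Freely chosen parameters).** *There is an absolute constant $\kappa_0\in(0,1/2]$ with the following property. Let $\delta\le1/2$ and $J=\lceil\log_2(1/\delta)\rceil$. Suppose an integer $1\le S\le N/2$ and a real $1\le\omega\le\nu$ satisfy*
$$S\omega J\delta\le\kappa_0,\qquad SJ\epsilon^2\le\kappa_0 .$$
*Then there is an instance, with $L,\Delta_F,r_2$ and both diameters $O(1)$, on which a zero-respecting algorithm needs*
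$$\Omega\Big(\max\Big\{\frac1{\sqrt S},\frac{\sqrt S}{pN}\Big\}\frac{\sqrt\omega}{J^{5/2}\,\epsilon^2\delta^{3/2}}\Big)$$
*rounds to return an $(\epsilon,\delta)$-solution with probability $1/2$.*

Both theorems are proved in Appendix C.

**Corollary 5.3 (Fourth-root law).** *Let $N\ge2$, $\nu=\sqrt N$, and $J\delta,J\epsilon^2\le\kappa_0$. Up to logarithms, the optimal zero-respecting round complexity is:*

1. *$\epsilon^{-2}\min\{N^{1/4}\delta^{-3/2},\delta^{-2}\}$, for constant $p$;*
2. *$(N^{1/4}+p^{-1}N^{-1/4})\epsilon^{-2}\delta^{-3/2}$, for every $p$, if $\delta\le N^{-3/2}$ and $\epsilon\le N^{-1/2}$.*

*Proof.* In both cases the second term of (4) dominates, up to a constant.

Theorem 5.2 with $S=1$ and $\omega=\min\{\sqrt N,\kappa_0/(J\delta)\}$ gives part 1 and the first summand of part 2. For the second summand, take $\omega=\sqrt N$ and $S=\lfloor\kappa_0N/J\rfloor$. If this integer is zero, then $\chi=O(\sqrt J)$, and the first summand already suffices. ∎

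## 6 Conclusion

A linear speedup in $p$ is optimal for a fixed penalty. At high LL accuracy, the benefit of participation saturates at $\sqrt N$ clients per round. Population size then costs a factor $N^{1/4}$. For constant $p$, this cost stops growing at $N=\delta^{-2}$.

Our lower bounds cover zero-respecting algorithms only. We also do not know whether the first term of (4) is necessary for general $\delta$ in the range $\omega\delta\gg\max\{p^2,1/N\}$.

# Appendix

## A The Single-Level Reformulation

Let $\Lambda_i=\{\lambda\ge0:\|\lambda\|\le B\}$. Then $\bar\psi_i=\max_{v\in Y\times\Lambda_i}H_i$, where
$$H_i(x,u,v)=F_i(x,y)+c[\mathcal L_i(x,y,\lambda)-\mathcal L_i(x,\theta,z)]-\frac csq_\gamma(v-u).$$

**Lemma A.1.** *The function $H_i$ is $\ell$-smooth and is $\mu$-strongly concave in $v$. The function $\bar\psi_i$ is $(\ell+\ell^2/\mu)$-smooth, and $c\bar G_i$ is $\ell$-Lipschitz in $x$. For $1\le\nu\le s$, $a=(x,u)$ and $a'=(x',u')$,*
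$$H_i(a',v)\ge H_i(a,v)+\langle\nabla_aH_i(a,v),a'-a\rangle-\ell\|a'-a\|_\nu^2 .\tag{5}$$

*Proof.* On $X\times Y\times\Lambda_i$, the Lagrangian is $(B+3)L$-smooth and is $(B+1)L$-Lipschitz in $x$. This gives the smoothness of $H_i$ and the Lipschitz bound. Strong concavity follows from LL convexity and $z\ge0$. The maximizer is therefore $(\ell/\mu)$-Lipschitz, and Danskin's theorem gives the smoothness of $\bar\psi_i$.

The bracket in $H_i$ is convex in $u$. So $H_i$ is weakly convex in $u$ with modulus
$$L+\frac c{s\min\{\gamma_1,\gamma_2\}}\le\frac\ell s.$$
Move first from $u$ to $u'$, and then from $x$ to $x'$. The total linearization error is at least
$$-\frac\ell{2s}\|u'-u\|^2-\ell\|u'-u\|\|x'-x\|-\frac\ell2\|x'-x\|^2 .$$
Young's inequality with weight $\nu$, together with $1\le\nu\le s$, gives (5). ∎

**Lemma A.2.** *Let $C_Y=(\operatorname{diam}Y)^2/(2\gamma_1)+(2r_2+1)^2/(2\gamma_2)$.*

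*(a) If $c\bar G_i(x,u)\le\Delta$, then $\bar G_i$ and $G_{s\gamma,i}$ have the same value and gradient at $(x,u)$.*

*(b) For $a\in(0,1]$, we have $\operatorname{err}_i(x,y)\le G_{s\gamma,i}(x,u)/a+aC_Y/s$.*

*(c) Given $x$, a client can find $u\in U_i$ with $c\bar G_i(x,u)\le1$ in $O(c)$ oracle calls, with a constant depending also on $\operatorname{diam}Y$.*

*Proof.* (a) The maximand vanishes at $v=u$. Strong concavity gives $q_\gamma(v^*-u)/s\le\bar G_i$ at the restricted maximizer $v^*$. Since $s\le c$, we get $\|\lambda^*\|\le r_2+\sqrt{2\gamma_2\Delta}<B$. By concavity, $v^*$ is also the unrestricted maximizer.

(b) Write $g_+=[g_i(x,y)]_+$. Let $\theta$ solve the LL problem. Let $\lambda=(r_2+1)g_+/\|g_+\|$, or $\lambda=0$ if $g_+=0$. The existence of a multiplier in $Z_i$ gives $f_i(x,y)-f_i^*\ge-r_2\|g_+\|$. Hence
$$\mathcal L_i(x,y,\lambda)-\mathcal L_i(x,\theta,z)\ge f_i(x,y)-f_i^*+(r_2+1)\|g_+\|\ge\operatorname{err}_i .$$
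The left side is concave in $v$ and vanishes at $u$. Testing (2) at $u+a(v-u)$ gives $G_{s\gamma,i}\ge a\operatorname{err}_i-a^2C_Y/s$.

(c) For a smooth convex–concave function on compact convex sets, mirror-prox reaches duality gap $O(1/k)$ in $k$ steps (Nemirovski, 2004). The saddle value of $\mathcal L_i(x,\cdot,\cdot)$ is $f_i^*$ on both $Y\times\Lambda_i$ and $Y\times Z_i$. One run on each set gives $y\in Y$ and $z\in Z_i$ with
$$\max_{\lambda\in\Lambda_i}\mathcal L_i(x,y,\lambda)\le f_i^*+\frac1{2c},\qquad \min_{\theta\in Y}\mathcal L_i(x,\theta,z)\ge f_i^*-\frac1{2c}.$$
Subtracting proves the claim. ∎

## B Convergence Proofs

We use a standard property of projected gradient steps. Suppose $\phi$ is $\bar L$-smooth on a convex set $C$, and $\|g-\nabla\phi(a)\|\le\xi$. Let $a^+=\operatorname{Proj}_C(a-g/\bar L)$ and $\Gamma=\bar L\|a^+-a\|$. The projection inequality and smoothness give
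$$\operatorname{dist}(0,\nabla\phi(a^+)+\mathcal N_C(a^+))\le2\Gamma+\xi,\qquad \phi(a^+)\le\phi(a)-\frac{\Gamma(\Gamma-2\xi)}{2\bar L}.\tag{6}$$
We write $D_\phi(b,a)=\phi(b)-\phi(a)-\langle\nabla\phi(a),b-a\rangle$.

### B.1 The Server's Subproblem

Let $\nu\le s$ and fix a proximal center $w^\circ$. Define
$$\mathcal H_i=H_i+2\ell\|(x,u)-(x^\circ,u_i^\circ)\|_\nu^2,\qquad P_i=\max_v\mathcal H_i,\qquad h_i(x)=\min_{u\in U_i}P_i(x,u).$$
Let $P$ and $h$ be the averages over clients. By Lemma A.1, each $P_i$ is $\bar L$-smooth and
$$D_{P_i}(a',a)\ge\ell\|a'-a\|_\nu^2.\tag{7}$$

**Lemma B.1.** *Each $h_i$ is $2\ell\nu$-strongly convex and $\bar L$-smooth on $X$, with*
$$\|\nabla h_i(x')-\nabla h_i(x)\|^2\le2\bar L\,D_{h_i}(x',x).\tag{8}$$
*The minimizer $u_i(x)$ is $\sqrt{\nu\bar L/\ell}$-Lipschitz.*

*Proof.* Let $(u,v)$ and $(u',v')$ be the saddle points of $\mathcal H_i$ at $x$ and $x'$. Put $d_i(x)=\nabla_x\mathcal H_i(x,u,v)$.

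Strong concavity gives $h_i(x')\ge\mathcal H_i(x',u',v)+\frac\mu2\|v'-v\|^2$. Now apply (5) and the optimality of $u$:
$$h_i(x')-h_i(x)-\langle d_i(x),x'-x\rangle\ge\ell\nu\|x'-x\|^2+\frac\ell\nu\|u'-u\|^2+\frac\mu2\|v'-v\|^2.\tag{9}$$
Smoothness gives
$$\|d_i(x')-d_i(x)\|\le5\ell\nu\|x'-x\|+\ell\|u'-u\|+\ell\|v'-v\|.$$
By Cauchy–Schwarz, the square of this is at most $26\ell\nu+2\ell^2/\mu\le2\bar L$ times the right side of (9). This is (8) with $d_i$ in place of $\nabla h_i$.

Adding the same inequality with $x$ and $x'$ exchanged shows that $d_i$ is $\bar L$-Lipschitz. It is thus a continuous subgradient selection, and so is the gradient on $X$. The remaining claims follow from (9). ∎

The local saddle operator is $O(\ell)$-Lipschitz and $\Omega(\ell/s)$-strongly monotone. For such operators, extragradient reaches accuracy $\xi$ in $O(s\log(1/\xi))$ steps (Tseng, 1995). Hence $u_i(x)$ and $\nabla h_i(x)$ can be computed to inverse-polynomial accuracy in $\tilde O(s)$ local calls. Projected gradient ascent in $v$ does the same for $\bar G_i$ and $\nabla\bar\psi_i$.

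### B.2 Solving the Subproblem with Sampled Clients

The next lemma is a restarted form of the Katyusha argument that allows inexact gradients.

**Lemma B.2.** *Let $\phi$ be $m$-strongly convex and $L_0$-smooth on a compact convex set $C$ of diameter $D$. Fix $\tilde a\in C$. Suppose a query at $a$ returns $\bar g+\xi$, where, conditionally on the past,*
$$\mathbb E\bar g=\nabla\phi(a),\qquad \mathbb E\|\bar g-\nabla\phi(a)\|^2\le2VD_\phi(\tilde a,a),\qquad \mathbb E\|\xi\|\le\xi_0 .$$
*Then an epoch of $n=\lceil\max\{8,\sqrt{32L_0/m},8V/m\}\rceil$ queries produces $a^+\in C$ with*
$$\mathbb E\phi(a^+)-\phi^*\le\tfrac34(\phi(\tilde a)-\phi^*)+\tfrac12\xi_0D.$$

*Proof.* Put $\vartheta=4/n$ and $\eta=4/(mn)$. Then $\eta L_0\vartheta\le1/2$ and $2V\eta\le1$. Starting from $b_0=z_0=\tilde a$, iterate
$$a_k=\vartheta z_k+\vartheta\tilde a+(1-2\vartheta)b_k,$$
$$z_{k+1}=\operatorname{Proj}_C\big(z_k-\eta(\bar g_k+\xi_k)\big),\qquad b_{k+1}=a_k+\vartheta(z_{k+1}-z_k),$$
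where the query is made at $a_k$. All these points lie in $C$.

Let $a^*$ be the minimizer and $d_k=\|z_k-a^*\|^2$. Smoothness, the projection inequality and Young's inequality give
$$\phi(b_{k+1})\le\phi(a_k)+\vartheta\Big[\langle\bar g_k,a^*-z_k\rangle+\eta\|\bar g_k-\nabla\phi(a_k)\|^2+\frac{d_k-d_{k+1}}{2\eta}+D\|\xi_k\|\Big].$$
The definition of $a_k$ and convexity give
$$\phi(a_k)+\vartheta\langle\nabla\phi(a_k),a^*-z_k\rangle\le\vartheta\phi^*+\vartheta[\phi(\tilde a)-D_\phi(\tilde a,a_k)]+(1-2\vartheta)\phi(b_k).$$
In expectation, the Bregman term absorbs the variance. With $E_k=\mathbb E\phi(b_k)-\phi^*$,
$$E_{k+1}\le(1-2\vartheta)E_k+\vartheta E_0+\frac\vartheta{2\eta}\mathbb E(d_k-d_{k+1})+\vartheta\xi_0D .$$
Sum over $k<n$ and use $d_0\le2E_0/m$. This yields
$$\frac1n\sum_{k=1}^nE_k\le\Big(\frac18+\frac12+\frac18\Big)E_0+\frac12\xi_0D.$$
Take $a^+$ to be the average of $b_1,\dots,b_n$. ∎

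Consequently, logarithmically many epochs give $\mathbb E\|a-a^*\|\le\zeta_1$ whenever $\xi_0\le m\zeta_1^2/(8D)$.

**Lemma B.3.** *Let $\zeta,\beta'\in(0,1]$, and let the center be a point produced by Step 1. With probability at least $1-\beta'$, within $\tilde O(1/p+\chi\sqrt{s/\nu})$ rounds one obtains $w^+$ for which there exist*
$$e_x\in\nabla_xP(w^+)+\mathcal N_X(x^+),\qquad e_i\in\nabla_uP_i(x^+,u_i^+)+\mathcal N_{U_i}(u_i^+)$$
*with $\|e_x\|^2+\sum_i\|e_i\|^2\le\zeta^2$.*

*Proof.* Put
$$\kappa=\frac{\bar L}{2\ell\nu}=O(s/\nu),\qquad k=\min\{\sqrt N,1/p,\sqrt\kappa\},\qquad \tau=\frac{\bar L}{k^2}\ge2\ell\nu .$$

*Outer level.* The envelope $M(a)=\min_{x\in X}\{h(x)+\frac\tau2\|x-a\|^2\}$ is $\tau$-smooth and $\ell\nu$-strongly convex. It has the same minimizer $\hat x\in X$ as $h$. Its gradient is $\tau(a-x(a))$, where $x(a)$ attains the minimum. Lemma B.2 with $V=0$ minimizes $M$ over $X$ using $\tilde O(\sqrt\kappa/k)$ approximations of $x(a)$.

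*Inner level.* The problem defining $x(a)$ is $\tau$-strongly convex and $2\bar L$-smooth. At the start of each epoch, one sweep computes $\nabla h(\tilde x)$ at the anchor $\tilde x$. Each later round, with sampled set $\mathcal A$, supplies
$$\bar g=\nabla h(\tilde x)+\frac1{pN}\sum_{i\in\mathcal A}\big(\nabla h_i(x)-\nabla h_i(\tilde x)\big)+\tau(x-a),$$
up to local errors. By (8), Lemma B.2 applies with $V=\bar L/(pN)$. An epoch therefore takes one sweep and $O(k+k^2/(pN))=O(1/p)$ further rounds.

*Total cost.* After Step 1 we have $\bar\psi(w^\circ)-\min\bar\psi\le\Delta$, as shown in Section B.3. With the Lipschitz bound of Lemma A.1, all initial gaps are therefore polynomially bounded. There are only two levels, so all required tolerances are inverse-polynomial. We obtain $\bar x$ with $\mathbb E\|\bar x-\hat x\|\le\zeta_1$. By a union bound over the sweeps, the number of rounds is
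$$\tilde O\big(\sqrt\kappa/(kp)\big)=\tilde O\big(1/p+\chi\sqrt\kappa\big)$$
with probability at least $1-\beta'/2$.

*Recovering the residual.* In one more sweep, the clients approximate $u_i(\bar x)$. Call the resulting point $\bar w$, and let $\hat w$ minimize $P$. Take one projected gradient step on $P$ from $\bar w$, in the norm $(\|x\|^2+\frac1N\sum_i\|u_i\|^2)^{1/2}$. This step separates across blocks.

Since $\hat w$ is a fixed point of the exact step, $\Gamma\le3\bar L\|\bar w-\hat w\|+\xi$. By (6) and Lemma B.1, the expected residual is at most a polynomial factor times the sum of $\zeta_1$ and the local tolerances. Choose these so that it is at most $\zeta\beta'/2$, and apply Markov's inequality. ∎

### B.3 Proof of Theorem 4.1

**Resets.** A reset occurs only if $c\bar G_i>\Delta_F+2$. It then lowers $\bar\psi_i$ by more than $1$. After Step 1, every client satisfies
$$c\bar G_i\le\Delta_F+4.\tag{10}$$
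Since $\bar G_i\ge0$, it follows that $\bar\psi(w)-\min\bar\psi\le\Delta$ after Step 1.

**Case $\nu\le s$.** Suppose the calls to Lemma B.3 succeed. The norm dual to $\|\cdot\|_\nu$, for the pairing that averages over clients, is
$$\|e\|_*^2=\frac{\|e_x\|^2}\nu+\frac\nu N\sum_i\|e_i\|^2 .$$
Thus $\|e\|_*\le\sqrt\nu\,\zeta=\epsilon/(8\sqrt\nu)$. Put $d=\|w^+-w\|_\nu$.

If the algorithm does not stop, then $\|e\|_*\le\ell d$. By (7),
$$P(w)\ge P(w^+)-\|e\|_*d+\ell d^2\ge P(w^+).$$
Therefore
$$\bar\psi(w^+)\le\bar\psi(w)-2\ell d^2\le\bar\psi(w)-\frac{\epsilon^2}{32\ell\nu}.$$
There are at most $1+32\ell\nu\Delta/\epsilon^2$ iterations. Lemma B.3 and a union bound give the stated number of rounds.

At termination, the measure $\mathcal R_\nu^0$ computed for $\bar\psi$ is at most $\sqrt\nu(\|e\|_*+4\ell d)\le\epsilon$.

To bound each client's gap, apply (7) with $x^+$ fixed:
$$\bar\psi_i(x^+,u_i^+)\le\bar\psi_i(x^+,u_i)+\frac{\nu\|e_i\|^2}{4\ell}\le\bar\psi_i(x^+,u_i)+\frac12 .$$
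Also $\ell\|x^+-x\|\le1/8$. Lemma A.1 and (10) now give $c\bar G_i(x^+,u_i^+)\le2\Delta_F+5=\Delta$.

**Case $\nu>s$.** Apply (6) with $\xi=\epsilon/(20\nu)$. Every local step except the last has $\Gamma>4\xi$, so it lowers $\bar\psi_i$ by at least $4\xi^2/\bar L$. The local loop therefore ends. Its last step raises $\bar\psi_i$ by at most $\xi^2/(2\bar L)$, and leaves a local residual of at most $\epsilon/(2\nu)$.

A server step that does not stop the algorithm lowers $\bar\psi$ by at least $3\epsilon^2/(160\bar L)$. The net decrease per iteration is at least $\epsilon^2/(60\bar L)$. Hence there are $O(\bar L/\epsilon^2)=O(cs/\epsilon^2)$ iterations, each using two sweeps.

At termination, the shared gradient mapping with step $1/\bar L$ has norm at most $\epsilon/4+\xi\le\epsilon/2$. The local loop raised $\bar\psi_i$ by less than $1$, so (10) again gives $c\bar G_i\le\Delta$.

In both cases, Lemma A.2(a) transfers the residual and gap bounds from $\bar\psi$ to $\psi$. ∎

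## C Proofs of the Lower Bounds

Both constructions use $g_i\equiv-1$, so Slater's condition holds and the multiplier is zero. The gap is then a function of $z$ alone plus
$$f_i(x,y)-\min_{\theta\in Y}\Big\{f_i(x,\theta)+\frac{\|\theta-y\|^2}{2\gamma_1}\Big\}.$$
We may therefore ignore $z$. In this appendix, $c$ and $\gamma$ are the arbitrary parameters certifying the output, and all other auxiliary symbols are defined afresh.

### C.1 Proof of Theorem 5.1

Let $T=\lfloor\epsilon^{-2}\rfloor\ge N$, $X=[0,3\epsilon]^T$ and $Y=[0,3N\epsilon]^T$. Set $x_0=3\epsilon$ and
$$f_i=0,\qquad F_i(x,y)=-\sum_{j\le T,\ j\equiv i\ (\mathrm{mod}\ N)}y_j(x_{j-1}+x_j).$$
Each $F_i$ is $\sqrt2$-smooth and has oscillation at most $18N\epsilon^2\lceil T/N\rceil\le36$.

All partial derivatives are nonpositive, and $\alpha/c\le1$. If $c\|\mathcal G_\alpha\|\le\epsilon$, then any coordinate with derivative below $-\epsilon$ lies within $\epsilon$ of its upper bound.

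Thus $x_{j-1}\ge2\epsilon$ forces $y_j\ge2N\epsilon$ at the client that owns $j$. This gives $\partial_{x_j}\psi\le-2\epsilon$, and hence $x_j\ge2\epsilon$. By induction, $x_T>0$.

If only $x_1,\dots,x_{j-1}$ are known, a round can reveal only $x_j$, and only if its owner is sampled. That has probability $p$. By Markov's inequality, $K$ rounds succeed with probability at most $pK/T$. ∎

### C.2 The Instance for Theorem 5.2

Fix a small absolute constant $\iota>0$, and then take $\kappa_0$ small in terms of $\iota$. The constants in $O(\cdot)$ below do not depend on $\iota$ or $\kappa_0$. Set
$$\mu=\frac{J\delta}\iota,\qquad \varrho^2=\frac{\iota\mu}{\omega SJ},\qquad \sigma=\frac{20\epsilon\mu}\omega,\qquad T=\Big\lfloor\frac{\varrho^2}{12\sigma^2}\Big\rfloor,\qquad n=2\Big\lfloor\frac{\varrho\sqrt J}{9\mu}\Big\rfloor .$$
The hypotheses give $T\ge1$, $n\ge2$, $\omega\mu\le1$, $\varrho\ge\delta/\iota$ and $\sigma\ge20\epsilon\delta^2$. Once $\iota$ is fixed, they also give
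$$STn=\Omega\Big(\frac{\sqrt\omega}{\sqrt S\,J^{5/2}\epsilon^2\delta^{3/2}}\Big).\tag{11}$$

**Shared variable.** The vector $x$ consists of $S$ *stages*, each containing $T$ consecutive *blocks*. Block $j$ is a path with coordinates $x_{j,1},\dots,x_{j,3n}$. Let $x^{(k)}$ be $x$ with all coordinates outside stage $k$ set to zero. For $1\le j\le ST$, define
$$a_j=\frac1{\sqrt n}\sum_{m\le n}x_{j,m},\qquad b_j=\frac1{\sqrt n}\sum_{m>2n}x_{j,m},\qquad q_j(x)=a_j+b_{j-1},$$
with $b_0=\sigma$. Let
$$X=\{x\ge0:\ b_j\le\sigma\ \text{for all }j,\quad \|x^{(k)}\|\le\varrho\ \text{for all }k\}.$$
Projection onto $X$ never makes a zero coordinate nonzero.

The linear part $Q$ of $q$ has norm at most $\sqrt2$. On $X$ we have $q\ge0$ and $\|q\|\le2\sqrt S\varrho$. In particular, $\omega\|q\|^2\le4\iota\mu$.

**Ownership.** Form $2S$ disjoint groups of $\lfloor N/(2S)\rfloor\ge N/(4S)$ clients each. In every stage, one group owns the odd edges of all paths and another owns the even edges. Let $E_ix$ list the differences $x_{j,m+1}-x_{j,m}$ on the edges owned by client $i$, with zeros elsewhere. Then $\|E_i\|\le\sqrt2$. Unassigned clients have $E_i=0$.

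**Objectives.** Write $y=(y_0,\xi,y_1,\dots,y_J)$. Define $Y$ by
$$|y_0|\le\tfrac12,\qquad \|\xi\|^2\le\tfrac12\omega\mu,\qquad \|y_l\|\le J^{-1/2}\quad(1\le l\le J).$$
Set
$$F_i=y_0+\frac12\sum_{l=1}^J\|y_l\|^2,$$
$$f_i=\underbrace{\frac\mu2y_0^2+\frac{1+y_0}{2\omega}\|\xi\|^2-\langle q(x),\xi\rangle}_{f^0}+\sum_{l=1}^J\Big(\frac\mu2\|y_l\|^2-2^{-l}\langle E_ix,y_l\rangle\Big).$$
The Hessian of $f^0$ in $(y_0,\xi)$ is positive semidefinite because $\|\xi\|^2\le\omega\mu(1+y_0)$. So Assumption 2.1 holds, and $L$, $\Delta_F$ and the diameters are $O(1)$.

The term $f^0$ makes each completed block push the next one forward. The variables $y_l$ penalize disagreement along a path at $J$ different scales.

### C.3 Every Solution Reaches the Last Block

**Lemma C.1.** *Every $(\epsilon,\delta)$-solution has $b_{ST}(x)>0$.*

*Proof.* For each client, let $\theta=(\theta_0,\vartheta,\theta_1,\dots,\theta_J)$ be the proximal point in the gap. Choose $e\in\nabla_y\psi_i+\mathcal N_Y(y)$ with $\|e\|\le r_i$. We have $\frac1N\sum_ir_i^2\le\epsilon^2/\omega^2$.

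Since $f_i(x,\theta)\le f_i(x,y)$, both $y$ and $\theta$ are $\delta$-optimal in each separable part of $f_i$.

*Step 1: the contribution of $f^0$.* We have $\min f^0\le0$ and
$$f^0\ge\frac\mu2y_0^2+\frac{\|\xi\|^2}{8\omega}-2\omega\|q\|^2 .$$
As $\delta\le\iota\mu$, it follows that
$$|y_0|,|\theta_0|=O(\sqrt\iota),\qquad \|\xi\|^2,\|\vartheta\|^2=O(\iota\omega\mu).$$
These components are therefore interior.

Put $d_0=y_0-\theta_0$ and $d=\xi-\vartheta$. The optimality conditions for $\theta$ are
$$\frac{d_0}{\gamma_1}=\mu\theta_0+\frac{\|\vartheta\|^2}{2\omega},\qquad \frac d{\gamma_1}=\frac{1+\theta_0}\omega\vartheta-q .\tag{12}$$
The definition of $e$ gives
$$c\mu d_0+\frac c{2\omega}\langle\xi+\vartheta,d\rangle=e_0-1,\qquad c[(1+y_0)d+d_0\vartheta]=\omega e_\xi .\tag{13}$$
Eliminate $\vartheta$ between the second equations of (12) and (13):
$$cd\Big[1+y_0+\frac{\omega d_0}{\gamma_1(1+\theta_0)}\Big]=\omega\Big[e_\xi-\frac{cd_0}{1+\theta_0}q\Big].\tag{14}$$
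By (12) and $\omega\mu\le1$, the left bracket is $1+O(\sqrt\iota)$. Substituting (14) into the first equation of (13) gives
$$|c\mu d_0+1|\le r_i+O(\sqrt\iota)(r_i+c\mu|d_0|).$$
Hence $|c\mu d_0+1|\le O(\sqrt\iota)+2r_i$.

The contribution of $f^0$ to $\nabla_x\psi_i$ is $-Q^\top cd$. Averaging (14) over clients yields
$$\nabla_x\psi=Q^\top\Big(-\hat\beta\frac\omega\mu q+\hat e\Big)+\frac1N\sum_iE_i^\top\sum_{l=1}^Jc\,2^{-l}(\theta_{i,l}-y_{i,l}),\tag{15}$$
where $\hat\beta\in[\frac12,2]$ and $\|\hat e\|\le2\epsilon$. These bounds hold for all $c$ and $\gamma_1$.

*Step 2: the contribution of the edges.* Fix $i$ and $l\ge1$. There are normal vectors $n_\theta$ and $n_y$ to the ball, at $\theta_l$ and $y_l$, such that
$$2^{-l}E_ix=\mu\theta_l+\frac{\theta_l-y_l}{\gamma_1}+n_\theta,\qquad e_l=y_l+c[\mu(y_l-\theta_l)-n_\theta]+n_y .$$
Pairing the second equation with $y_l-\theta_l$ gives $c\mu\|y_l-\theta_l\|\le1+r_i$. By (15),
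$$\|\nabla_x\psi\|=O(1/\mu).\tag{16}$$

Let $V_{i,l}=c\langle2^{-l}E_ix,\theta_l-y_l\rangle$. The first equation gives $V_{i,l}\ge c\mu\langle\theta_l,\theta_l-y_l\rangle$. If $\theta_l$ is on the sphere, this is nonnegative. Otherwise $n_\theta=0$, and
$$V_{i,l}\ge c\mu\langle y_l,\theta_l-y_l\rangle=\langle y_l,y_l+n_y-e_l\rangle\ge\tfrac12\|y_l\|^2-\tfrac12\|e_l\|^2 .$$
Thus $\sum_lV_{i,l}\ge-r_i^2/2$ for every client.

Now suppose $\|E_ix\|\ge\mu/(2\sqrt J)$. Since $\|E_ix\|\le\sqrt2\varrho\le2^{J-1}\mu/\sqrt J$, there is an $l\in\{1,\dots,J\}$ with
$$\frac1{4\sqrt J}\le\frac{2^{-l}\|E_ix\|}\mu\le\frac1{2\sqrt J}.$$
For this $l$, the LL minimizer is $2^{-l}E_ix/\mu$. Both $y_l$ and $\theta_l$ are within $\sqrt{2\delta/\mu}\le1/(8\sqrt J)$ of it. So $\theta_l$ is interior and $\|y_l\|\ge1/(8\sqrt J)$. We conclude that
$$\|E_ix\|\ge\frac\mu{2\sqrt J}\quad\Longrightarrow\quad\sum_lV_{i,l}\ge\frac1{128J}-\frac{r_i^2}2 .\tag{17}$$

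*Step 3: the first incomplete block.* Let $\bar x=\operatorname{Proj}_X(x-\delta^2\nabla_x\psi)$. Then $\|\bar x-x\|\le\delta^2\epsilon$, and
$$\langle\nabla_x\psi,x'-\bar x\rangle\ge-\epsilon\|x'-\bar x\|\qquad\text{for all }x'\in X.\tag{18}$$

Suppose $b_{ST}(x)=0$. Then there is a first index $j\ge1$ with $b_j(\bar x)<\sigma$. It satisfies $q_j(x)\ge b_{j-1}(x)\ge\sigma/2$. Let $k$ be its stage. We derive a contradiction in each of two cases.

*Case $\|\bar x^{(k)}\|<\varrho$.* Let $v$ equal $n^{-1/2}$ on block $j$ and zero elsewhere. This is a feasible direction at $\bar x$, with $\|v\|=\sqrt3$ and $E_iv=0$ for all $i$. The vector $Qv$ equals $1$ in position $j$ and, if present, in position $j+1$. By (15),
$$\langle\nabla_x\psi,v\rangle\le-\frac{\omega\sigma}{4\mu}+2\sqrt2\epsilon=(2\sqrt2-5)\epsilon<-\sqrt3\epsilon .$$
This contradicts (18).

*Case $\|\bar x^{(k)}\|=\varrho$.* Let $\partial x$ denote the vector of all edge differences. Within a block $j'$, each coordinate differs from $b_{j'}/\sqrt n$ by at most $\sqrt{3n}\|\partial x_{j'}\|$. Summing over the stage gives
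$$\varrho-\delta^2\epsilon\le\|x^{(k)}\|\le\sqrt{3T}\sigma+3n\|\partial x^{(k)}\|\le\frac\varrho2+3n\|\partial x^{(k)}\|.$$
Since $\delta^2\epsilon\le\iota\varrho$, one of the stage's two groups has
$$\|E_ix\|\ge\frac\varrho{9n}\ge\frac\mu{2\sqrt J}.$$

We have $\|Qx^{(k)}\|\le\sqrt2\varrho$. The entries of $q$ on the support of $Qx^{(k)}$ have norm at most $3\varrho$. Equations (15) and (17) therefore give
$$\langle\nabla_x\psi,x^{(k)}\rangle\ge\frac1{512SJ}-\frac{\epsilon^2}2-\frac{9\iota}{SJ}-3\epsilon\varrho .$$

On the other hand, apply (18) with $x'=\bar x-\bar x^{(k)}$ and use (16):
$$\langle\nabla_x\psi,x^{(k)}\rangle\le\epsilon\varrho+O(\delta^2\epsilon/\mu)\le2\epsilon\varrho .$$
Finally, $\epsilon^2\le\kappa_0/(SJ)$ and $\varrho^2\le\iota/(SJ)$. The two bounds are incompatible when $\iota$ and $\kappa_0$ are small. ∎

### C.4 Counting Rounds

In each block, call the edges $(m,m+1)$ with $n<m\le2n$ *barriers*. There are $STn$ barriers, ordered along the blocks. Since $n$ is even, consecutive barriers belong to different groups.

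Let $\mathsf e$ be a barrier in block $j$. Say that the algorithm is *behind* $\mathsf e$ if all of the following hold:

- No shared coordinate after the left endpoint of $\mathsf e$ is known.
- No coordinate $\xi_{j'}$ with $j'>j$ is known.
- Each client knows coordinates of $y_1,\dots,y_J$ only on its own edges up to $\mathsf e$.

Initially the algorithm is behind the first barrier.

A client that does not own $\mathsf e$ preserves these conditions under any number of queries. At its query points, $q_{j'}=0$ for $j'>j$, and $Q^\top\xi$ is supported before $\mathsf e$. Each of its edges has both endpoints on the same side of $\mathsf e$. The remaining gradient terms reveal at most $y_0$.

An owner of $\mathsf e$ does not own the next barrier, so it stays behind that one. Hence a round passes at most one barrier, and only if an owner is sampled. Conditionally on the past, this has probability at most $\pi=\min\{1,pN/(2S)\}$.

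Until all barriers are passed, the output has $b_{ST}=0$. By Lemma C.1 and Markov's inequality, success with probability $1/2$ requires $K\ge STn/(2\pi)$. Together with (11), this proves Theorem 5.2. ∎

## D Correspondence with the Original Bilevel Problem

We use the regularity conditions of Anonymous (2026, Assumptions E.1 and E.5). The data have locally Lipschitz second derivatives. At a point $\bar w$, each $(\bar y_i,\bar z_i)$ is an LL KKT pair with $\bar y_i\in\operatorname{int}Y$ and $\bar z_i<r$. It satisfies linear independence of the active constraint gradients, strict complementarity, and the strong second-order sufficient condition.

Near $\bar x$, the LL solutions $y_i^*(x)$ are then unique and differentiable. Let $\varphi(x)=\frac1N\sum_iF_i(x,y_i^*(x))$.

**Proposition D.1.** *There are a neighborhood of $\bar w$ and constants $C,c_0$ such that every output of Theorem 4.1 in that neighborhood, with $\nu=\sqrt N$ and $s=c\ge c_0$, satisfies*
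$$\operatorname{dist}(0,\nabla\varphi(x)+\mathcal N_X(x))\le C(\epsilon+1/c).$$

*Proof.* Take $c_0\ge\sqrt N$, so that $t=0$. Fix a client and drop its index. Define
$$\mathcal T_x(y,\lambda)=\big(\nabla_y\mathcal L(x,y,\lambda)+\mathcal N_Y(y),\ -g(x,y)+\mathcal N_{\mathbb R_+^m}(\lambda)\big).$$
The solutions of $b\in\mathcal T_x(y,\lambda)$ are the saddle points of $\mathcal L-\langle b_1,y\rangle+\langle b_2,\lambda\rangle$. They form a convex set.

For $(x,b)$ near $(\bar x,0)$, the implicit function theorem gives an isolated solution $\Sigma(x,b)$ with locally Lipschitz derivative. By convexity of the solution set, it is the only solution. Let $\Theta(x,b)$ be the saddle value. Then $\nabla_x\Theta=\nabla_x\mathcal L(x,\Sigma)$, and $\nabla_{b_1}\Theta$ is minus the primal part of $\Sigma$.

Let $(\theta,\lambda)$ be the maximizer in the gap. Let $(e_y,e_z)$ attain the local residual, so its norm is at most $\epsilon$. Put
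$$a=\frac{y-\theta}{c\gamma_1},\qquad a'=\frac{\lambda-z}{c\gamma_2}.$$
Both are $O(1/c)$, since $\|\lambda\|\le B$. Near $\bar w$ we have $z<r$, so the optimality conditions give
$$b'=\Big(a+\frac{e_y-\nabla_yF}c,\,-a'\Big)\in\mathcal T_x(y,\lambda),\qquad b''=\Big(a,\,-a'+\frac{e_z}c\Big)\in\mathcal T_x(\theta,z).$$
Therefore $y=y^*(x)+O(1/c)$. A Taylor expansion and the symmetry of $\nabla^2\Theta$ give
$$c\nabla_xG_{c\gamma}=c[\nabla_x\Theta(x,b')-\nabla_x\Theta(x,b'')]=\nabla y^*(x)^\top\nabla_yF+O(\epsilon+1/c).$$
Add $\nabla_xF$ and average over clients. This yields $\nabla_x\psi=\nabla\varphi+O(\epsilon+1/c)$, and $r_x^0\le\epsilon$ completes the proof. ∎
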